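# On the optimal prototypes and relevance terms of GRLVQ networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the cost function of generalized relevance learning vector quantization (GRLVQ) places a large number $p$ of prototypes, and which relevance terms it selects. We consider two classes with a $C^1$ border that involves $k\ge2$ input dimensions; all other dimensions are independent noise. The class densities differ by $a\,t^\alpha$, where $t$ is the distance to the border, $0\le\alpha\le1$, and $a$ is continuous with compact support. Networks that asymptotically minimize the cost undergo a phase transition. If $k(1-\alpha)<2$, their prototypes spread over the data according to an explicit magnification law. If $k(1-\alpha)\ge2$, all but $o(p)$ prototypes collapse onto the border. In both cases we obtain sharp asymptotics for the minimal cost, and the relevance terms of the noise tend to zero. In the second case the other relevance terms converge to the unique minimizer of a weighted area of the border. For a flat border, their limits are the squared components of the unit normal.

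**Keywords:** relevance LVQ, magnification, optimal quantization, class border, adaptive metric

## 1. Introduction

Learning vector quantization (LVQ) gives an input the label of the closest prototype [14]. Generalized LVQ (GLVQ) trains the prototypes by minimizing a function of relative distances [16], and GRLVQ uses the same cost to learn a weight for each input dimension as well [11]. Hammer, Strickert and Villmann [10] extended the margin analysis of [4] to such adaptive metrics. Their discussion contrasts the method with support vector machines: support vectors sit at the class borders, whereas prototypes are regarded as typical positions in the data. A margin bound, however, applies to all networks alike and does not tell which network the cost prefers. Are the preferred prototypes typical? And what do the preferred relevance terms measure?

For unsupervised quantization the first question has a classical answer. Given a density $f$ on $\mathbb R^k$ and a moment condition, the best $p$ points have squared error of order $p^{-2/k}$ and limit density proportional to $f^{k/(k+2)}$ [7, 19]. Similar magnification laws have been studied for self-organizing maps and neural gas [18], and for unlabelled quantizers used in hypothesis testing [8].

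Less is known about labelled prototypes. Kohonen argues heuristically that basic LVQ quantizes the difference of the class densities, which for overlapping classes vanishes at the border [14]. The dynamics of two prototypes have been solved for Gaussian mixtures [1], and stationarity conditions explain why relevance matrices tend to low rank [2]. It has been observed that GLVQ prototypes need not represent their classes [9]. Prototypes have also been restricted to the border on purpose, by modifying the cost [12] or by pruning [13]. We know of no limit law for the prototypes or relevance terms of the unmodified cost.

This article derives both laws as $p\to\infty$, for networks of asymptotically minimal cost and two classes with a $C^1$ border. For deterministic labels and a continuous, compactly supported data density $f$, the prototypes are far from typical. They condense on the border, with surface density proportional to $f^{(k-1)/k}$ in the learned metric, and this metric minimizes a weighted area of the border. Overlap of the classes counteracts the condensation, and we locate the transition exactly. Classical quantization theory does not apply directly, for three reasons: the effective weight is singular at the border, a new prototype can increase the loss of the other class, and the metric may degenerate.

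Section 2 introduces the cost and the assumptions on the data. Section 3 states and proves the limit laws and transfers them to finite training sets. Section 4 discusses their consequences and their limits.

## 2. The cost function of GRLVQ

A network on $\mathbb R^n$ consists of $p$ prototypes with labels $\pm1$, both of which occur, and relevance terms $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. Its squared distance is $\sum_i\lambda_i(z_i-w_i)^2$. For an input with label $y$, let $d_{r+}$ and $d_{r-}$ be the squared distances to the closest prototypes with labels $y$ and $-y$. The expected cost is

$$\mathrm{Cost}=E\ \mathrm{sgd}\!\left(\frac{d_{r+}-d_{r-}}{d_{r+}+d_{r-}}\right),\qquad \mathrm{sgd}(z)=(1+e^{-z})^{-1}.$$

The quotient is taken to be $0$ if both distances vanish. Multiplying $\lambda$ by a positive number does not change the cost. We make the following assumptions.

- **(A1)** The input is $(x,\xi)\in\mathbb R^k\times\mathbb R^{n-k}$ with $2\le k\le n$. The noise $\xi$ is independent of $(x,y)$, and none of its components is almost surely constant.
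- **(A2)** $\mathbb R^k$ is the disjoint union of two open sets $A_+,A_-$ and a $C^1$ hypersurface $\Gamma$, which locally has $A_+$ on one side and $A_-$ on the other. We write $\nu$ for its unit normal, $\sigma$ for its surface measure, and $t(x)=\mathrm{dist}(x,\Gamma)$.
- **(A3)** The joint densities $f_\pm(x)$ of $(x,y=\pm1)$ satisfy $g:=f_+-f_-=\pm a\,t^\alpha$ on $A_\pm$. Here $0\le\alpha\le1$, and $a\ge0$ is continuous on $\mathbb R^k$ with compact support. We set $g=0$ on $\Gamma$.
- **(A4)** For every $i\le k$ there is a point $s\in\Gamma$ with $a(s)>0$ and $\nu_i(s)\ne0$.

Deterministic labels correspond to $\alpha=0$, with $a$ the data density. Class densities that are $C^1$ and cross along $\Gamma$ correspond to $\alpha=1$. Let $S_\pm$ be the closure of $\{\pm g>0\}$.

Once $\xi$ is fixed, the noise dimensions add a constant to the squared distance of each prototype. We therefore define a *configuration* $W$ as a finite family of labelled points $w\in\mathbb R^k$ with *offsets* $b\ge0$, both labels occurring. The distance from $x$ to such a prototype is $(\sum_{i\le k}\lambda_i(x_i-w_i)^2+b)^{1/2}$.

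Let $u_\pm(x)$ be the distance to the closest prototype with label $\pm1$. These functions are 1-Lipschitz for the weighted metric. On $A_\pm$ put $u=u_\pm$ and $v=u_\mp$, and define

$$\ell(q)=\mathrm{sgd}\!\left(\frac{q-1}{q+1}\right)-\mathrm{sgd}(-1),\qquad L=\ell(u^2/v^2),\qquad \mathcal E_\lambda(W)=\int|g|\,L\,dx,$$

with $0/0=1$. Since $\mathrm{sgd}(z)+\mathrm{sgd}(-z)=1$,

$$\mathrm{Cost}=\int\min(f_+,f_-)+\mathrm{sgd}(-1)\int|g|+E_\xi\,\mathcal E_\lambda(W(\xi)),\tag{1}$$

where $W(\xi)$ has the offsets $\sum_{j>k}\lambda_j(\xi_j-w_j)^2$. Only the last term depends on the network. We call it the *excess cost* and denote its infimum over networks with $p$ prototypes by $e_p$. A sequence of networks with $p\to\infty$ is *asymptotically optimal* if its excess cost is $(1+o(1))e_p$.

The function $\ell$ is increasing, with $\ell(0)=0$ and $\ell'(0)=\kappa:=2e/(1+e)^2<1$. It is also concave. Indeed, with $z=(q-1)/(q+1)$ we have $\ell'(q)=\mathrm{sgd}'(z)(1-z)^2/2$, whose logarithmic derivative in $z$ is $-\tanh(z/2)-2/(1-z)<0$. Hence

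$$\ell(1)\min(1,q)\le\ell(q)\le\min(1,\kappa q),\qquad \ell(cq)\le c\,\ell(q)\quad(c\ge1).\tag{2}$$

In particular, distorting all distances by factors $1+o(1)$ changes $L$ by a factor $1+o(1)$, uniformly over all configurations.

## 3. Limit laws for prototypes and relevance terms

Let $q_N$ be the least value of $\int_{[0,1]^k}\mathrm{dist}(x,F)^2dx$ over sets $F$ of at most $N$ points. Zador's theorem [7, Theorem 6.2] states that

$$Z_k:=\lim_N N^{2/k}q_N=\inf_N N^{2/k}q_N>0.$$

We distinguish three regimes, each with a rate $R$ and a constant $C_*$.

| regime | condition | $R(p)$ | $C_*$ |
|---|---|---|---|
| bulk | $k(1-\alpha)<2$ | $p^{-2/k}$ | $\kappa Z_k$ |
| critical | $k(1-\alpha)=2$ | $p^{-2/k}(\ln p)^{1+2/k}$ | $\kappa Z_k\left(\frac2{k-1}\right)^{1+2/k}$ |
| condensed | $k(1-\alpha)>2$ | $p^{-(1+\alpha)/(k-1)}$ | the limit in Lemma 6 |

Put $\beta=\min\{2/k,(1+\alpha)/(k-1)\}$, so that $R(cp)/R(p)\to c^{-\beta}$. We call the last two regimes the *border regimes*. In them, $(k-1)(1+\beta)=k+\alpha$.

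Let $H=\{\lambda\in(0,\infty)^k:\prod_i\lambda_i=1\}$. For $\lambda\in H$ and $x\in A_\pm$, let $\delta_\lambda(x)$ be the weighted distance from $x$ to $S_\mp$. In the bulk regime define the measure

$$dM_\lambda=\left(|g|/\delta_\lambda^2\right)^{k/(k+2)}dx,\tag{3}$$

and in the border regimes define

$$dM_\lambda=a^{\frac{k-1}{k+\alpha}}\Big(\sum_{i\le k}\nu_i^2/\lambda_i\Big)^{\frac{k(1+\alpha)}{2(k+\alpha)}}d\sigma.\tag{4}$$

Let $J(\lambda)$ be the total mass of $M_\lambda$.

**Theorem 1.** *Assume (A1)–(A4). Then $J$ attains a minimum $J_*\in(0,\infty)$ on $H$, and*

$$e_p=(1+o(1))\,C_*\,J_*^{1+\beta}R(p).$$

*Every asymptotically optimal sequence of networks has the following properties.*

*(a) $\lambda_j\to0$ for all $j>k$.*

*(b) The vectors $(\lambda_1,\dots,\lambda_k)$, rescaled to product one, eventually stay in a compact subset of $H$. All their limit points minimize $J$.*

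*(c) Along a subsequence with limit point $\lambda$, the empirical distribution of the prototypes, projected to $\mathbb R^k$, converges weakly to $M_\lambda/J_*$.*

*(d) In the border regimes the minimizer is unique, so no subsequence is needed. It is characterized by*

$$\frac1{J(\lambda)}\int_\Gamma\frac{\nu_i^2/\lambda_i}{\sum_j\nu_j^2/\lambda_j}\,dM_\lambda=\frac1k\qquad(i=1,\dots,k).\tag{5}$$

*If, moreover, $\Gamma$ is a hyperplane, the relevance terms with sum one satisfy $\lambda_i\to\nu_i^2$ for $i\le k$.*

We first find the order of the cost, then solve a model problem in a cube, then treat a fixed metric, and finally let the metric vary. Unless $\lambda$ is mentioned, the metric on $\mathbb R^k$ is Euclidean. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the data unless indicated otherwise.

A configuration is *plain* if its offsets vanish and each prototype with label $\pm1$ lies in $A_\pm\cup\Gamma$. A plain configuration satisfies $v\ge t$.

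**The order of the cost.** Our basic tool compares two points on opposite sides of the border.

**Lemma 2.** *(i) Let $x,x'$ lie on opposite sides of $\Gamma$, at weighted distance at most $\tau$ for some $\lambda\ge0$. If $\tau>0$, then*

$$L(x)+L(x')\ge c\min(1,u(x)^2/\tau^2).$$

*If $\tau=0$, then $L(x)+L(x')\ge\ell(1)$.*

*(ii) If $\mathcal E(W)\to0$ along a sequence of configurations, then $u_\pm\to0$ uniformly on $S_\pm$.*

*Proof.* For (i), we may assume $u(x)\ge u(x')$, since the bound for the larger value implies the bound for the smaller. Then $v(x)\le u(x')+\tau\le u(x)+\tau$, and (2) gives the claim.

For (ii), a point of $\{g>0\}$ has a small ball around it on which $g$ is bounded away from zero. Pair this ball with a translate on which $-g$ is bounded away from zero. By (i), $u_+\to0$ in measure on the ball. The functions $u_+$ are 1-Lipschitz, so they tend to zero pointwise on $\{g>0\}$, and hence uniformly on its compact closure. The same argument applies to $u_-$. ∎

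Next we describe the appropriate spacing of prototypes. Put $\gamma=(2-\alpha)/(k+2)\le1/2$. The three regimes are $k\gamma<1$, $k\gamma=1$ and $k\gamma>1$. For real $N\ge2$ define $\tau=\tau_N\in(0,1)$ by

$$\tau^{-k(1-\gamma)}I(\tau)=N,\qquad I(\tau)=\int_0^1\max(\theta,\tau)^{-k\gamma}d\theta.$$

As $\tau\to0$, the integral $I(\tau)$ has order $1$, $\ln(1/\tau)$ and $\tau^{1-k\gamma}$ in the three regimes. It follows that $\tau^{2(1-\gamma)}I(\tau)\asymp R(N)$. Set

$$h=\tau^{1-\gamma}\max(t,\tau)^\gamma,\qquad \phi_N=\max(t,\tau)^{-k\gamma}/I(\tau).$$

The function $h$ is $\frac12$-Lipschitz. Since $\alpha-2+2\gamma=-k\gamma$, we have

$$h^{-k}=N\phi_N,\qquad t^\alpha\min(1,h^2/t^2)\le\tau^{2(1-\gamma)}I(\tau)\,\phi_N,\tag{6}$$

with equality where $t\ge\tau$.

In any fixed bounded region, the points of a ball $B(s,\rho)$, $s\in\Gamma$, with $t\le\theta$ have volume at most $C\rho^{k-1}\theta$. Therefore $\int_{B(s,\rho)}\phi_N\le C\rho^{k-1}$.

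In the bulk regime, $\phi_N\le t^{-k\gamma}$, which is locally integrable. As $\delta_\lambda\ge c_\lambda t$, this integrability also shows that $J$ is finite. In the border regimes, $\phi_N\to0$ locally uniformly off $\Gamma$. Every vague limit of $\phi_N\,dx$ is then at most $C\sigma$ near the support of $a$. Thus, for closed sets $F$,

$$\limsup_N\int_Fa\,\phi_N\,dx\le C\int_{F\cap\Gamma}a\,d\sigma\qquad\text{(border regimes).}\tag{7}$$

**Lemma 3.** *For $X\subset\{g\ne0\}$ and $N\ge2$ there is a set of at most $CN$ prototypes in $X$, labelled by their side, such that every plain configuration containing them satisfies $|g|L\le CR(N)\,a\,\phi_N$ on $X$.*

*Proof.* In each of the sets $X\cap A_\pm$, choose a maximal family of points $w$ for which the balls $B(w,h(w)/4)$ are disjoint. Each ball contributes at least $c$ to $\int h^{-k}=N\int\phi_N$, the integral being taken over a fixed bounded region. So there are at most $CN$ points.

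By maximality, each $x\in X$ has a chosen point on its side with $|x-w|\le(h(x)+h(w))/4$, and hence $|x-w|\le h(x)$. Thus $u\le h$ and $v\ge t$ on $X$. Now apply (2) and (6). ∎

We call this set the *$N$-net* of $X$. The matching lower bound also shows that the metric cannot degenerate.

**Lemma 4.** *There is an $N_0$ such that all configurations with at most $p$ prototypes and all $\lambda\in H$ satisfy*

$$\mathcal E_\lambda(W)\ge c\,R\big(\max\{N_0,\ Cp\,\lambda_{\min}^{k/2}\}\big).$$

*If instead $\lambda\ge0$ has a vanishing component, then $\mathcal E_\lambda(W)\ge c$.*

*Proof.* Let $\lambda_i$ be the smallest component, put $\eta=\sqrt{\lambda_i}$, and let $\mathbf e_i$ be the $i$th unit vector. Near the point given by (A4), $\Gamma$ is a graph over $\mathbf e_i^\perp$. Let $Y$ consist of the points $s+\theta\mathbf e_i$, with $s$ in a small piece of this graph and $|\theta|\le\theta_0$. If the piece and $\theta_0$ are small, then $a\ge c$ and $c|\theta|\le t\le|\theta|$ on $Y$.

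The points $s\pm\theta\mathbf e_i$ lie on opposite sides, at weighted distance $2\eta|\theta|$, and exchanging them preserves volume. Lemma 2(i) settles the case $\eta=0$. For $\eta>0$ it gives

$$\mathcal E_\lambda(W)\ge c\int_Yt^\alpha\min\big(1,u^2/(\eta t)^2\big)\,dx.\tag{8}$$

For $N\ge N_0$ we have

$$\int_{Y\cap\{t\ge\tau\}}\phi_N\ge \frac{c}{I(\tau)}\int_{\tau/c}^{\theta_0}\theta^{-k\gamma}d\theta\ge c_0>0.$$

Consider the set $G=\{u\le\eta h\}$. If $x\in G$ and $w$ is a prototype realizing $u(x)$, then $|x-w|\le h(x)$, so $\frac23h(w)\le h(x)\le2h(w)$. Hence $x$ lies in the weighted ball of radius $2\eta h(w)$ around $w$. This ball has volume $C\eta^kh(w)^k$ because $\lambda\in H$. Summing over the prototypes gives $N\int_G\phi_N=\int_Gh^{-k}\le Cp\eta^k$.

Take $N=\max\{N_0,2Cp\eta^k/c_0\}$. Then $(Y\cap\{t\ge\tau\})\setminus G$ carries $\phi_N$-mass at least $c_0/2$. On this set, the equality in (6) shows that the integrand of (8) is at least $cR(N)\phi_N$. ∎

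We also need a local form of Zador's theorem. For $0<\epsilon<1/2$ there is an $N_\epsilon$ with the following property. If the interior of a cube $Q$ of side $\rho$ contains $N$ prototypes with offset at most $\rho^2$, then

$$\int_Q\min(u^2,\rho^2)\,dx\ge(1-2\epsilon)^{k+2}Z_k\,\rho^{k+2}(N+N_\epsilon)^{-2/k}.\tag{9}$$

To see this standard fact, add $N_\epsilon$ points that are $\epsilon\rho$-dense in the concentric cube of side $(1-2\epsilon)\rho$. On that cube, $\min(u,\epsilon\rho)$ is at least the distance to the resulting $N+N_\epsilon$ points.

**A flat border in a cube.** Assume one of the border regimes. Let $K=[-\frac12,\frac12]^k$, let the border be $\{x_k=0\}$, and let $a$ be the indicator of the interior of $K$. The proofs of Lemmas 2 and 3 apply to these data, as does the proof of Lemma 4 for the Euclidean metric with $i=k$. Let $V(N)$ be the infimum of $\int_Kt^\alpha L$ over configurations with at most $N$ prototypes. Then $V(N)\asymp R(N)$ for large $N$.

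Plain configurations suffice for this infimum. Indeed, replace a prototype $(w',w_k)$ with label $y$ and offset $b$ by $(w',y\sqrt{w_k^2+b})$ with offset zero. Expanding the square shows that no distance on the side $y$ increases and no distance on the other side decreases.

The next lemma allows us to place good configurations side by side, although they may harm each other.

**Lemma 5.** *For $\epsilon>0$ and all large $N$ there is a plain configuration $U\subset K$ of at most $N$ prototypes with the following property. Every plain $W\supset U$ whose other prototypes lie outside the interior of $K$ satisfies $\int_Kt^\alpha L_W\le(1+\epsilon)V(N)$.*

*Proof.* Fix a small $\theta>0$. Choose a plain $U_0$ with at most $N$ prototypes and cost at most $(1+\theta)V(N)$, and denote its functions by $u_0,v_0,L_0$. By Lemma 2(ii), $v_0\le t+\omega$ on $K$, where $\omega\to0$ as $N\to\infty$. Let $U$ be the nearest-point projection of $U_0$ onto $K$. Every $W$ as in the statement satisfies $u_W\le u_0$ and $v_W\ge t$ on $K$.

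Let $x\in(1-\theta)K$. If $t\le\theta/4$, then $v_0<\theta/2$ for large $N$, while all moved or added prototypes are at distance at least $\theta/2$. So $v_W=v_0$. If $t>\theta/4$, then $v_W\ge v_0/(1+4\omega/\theta)$. Hence $L_W\le(1+o(1))L_0$ uniformly on $(1-\theta)K$.

On the rim $D=K\setminus(1-\theta)K$ we use $L_W\le\min(1,u_0^2/t^2)$. Pairing each point with its mirror image, Lemma 2(i) gives $\int_Dt^\alpha L_W\le C\int_Dt^\alpha L_0$. By scaling, the cost of $U_0$ on $(1-\theta)K$ is at least $(1-\theta)^{k+\alpha}V(N)$. Its cost on $D$ is therefore $O(\theta)V(N)$. Now choose $\theta$ small enough. ∎

**Lemma 6.** *In the border regimes, $V(N)/R(N)$ converges to a limit $C_*\in(0,\infty)$ depending only on $k$ and $\alpha$. In the critical regime the limit has the value given in the table.*

*Proof.* *Condensed regime.* Let $C_*=\liminf N^\beta V(N)$ and fix $\epsilon>0$. Choose a large $N$ with $V(N)\le(1+\epsilon)C_*N^{-\beta}$, and take $U$ from Lemma 5. For an integer $l$ put $P=l^{k-1}N$. Tile the slab $\{t\le1/(2l)\}$ of $K$ by $l^{k-1}$ translates of $K/l$, each carrying its copy of $U/l$. Add the $\epsilon P$-net of the rest of the cube.

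This uses $(1+O(\epsilon))P$ prototypes. The slab costs at most

$$l^{k-1}\,l^{-(k+\alpha)}(1+\epsilon)^2C_*N^{-\beta}=(1+\epsilon)^2C_*P^{-\beta}.$$

Since $\tau_{\epsilon P}\asymp(\epsilon P)^{-1/(k-1)}$, the rest costs at most

$$C(\epsilon P)^{-\beta}(l\,\tau_{\epsilon P})^{k\gamma-1}\le C'\epsilon^{-\beta}(\epsilon N)^{-\frac{k\gamma-1}{k-1}}P^{-\beta}.$$

This is below $\epsilon P^{-\beta}$ if $N$ was chosen large enough. Now $V$ is nonincreasing, and consecutive values of $P$ have ratio tending to one. Letting $l\to\infty$ and then $\epsilon\to0$ gives $\limsup N^\beta V(N)\le C_*$.

*Critical regime.* Here $\alpha=1-2/k$ and $\beta=2/k$. Let $\epsilon=1/l$ for a large integer $l$, and let $j_0=\lfloor(1-\epsilon)\log_2N/(k-1)\rfloor$. For $1\le j\le j_0$, tile the layer $\{2^{-j-1}\le t\le2^{-j}\}$ of $K$ by cubes of side $\rho=2^{-j-1}/l$. There are $O_\epsilon(N^{1-\epsilon})$ cubes in total.

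For such a cube $Q$ put $t_Q=\min_Qt$ and $\omega_Q=\rho^k/t_Q$. Then $\rho\le\epsilon t_Q$, and $t\le(1+\epsilon)t_Q$ on $Q$. For large $N$,

$$t_Q^{\alpha-2}\rho^{k+2}=\omega_Q^{1+\beta},\qquad \Omega:=\sum_Q\omega_Q=(1+O(\epsilon))\frac{2\ln N}{k-1},$$

where the second formula follows by comparison with $\int dx/t$. In particular, $\kappa Z_k\Omega^{1+\beta}N^{-\beta}=(1+O(\epsilon))C_*R(N)$.

For the upper bound, place $\lceil N\omega_Q/\Omega\rceil$ optimal quantization points in each $Q$, labelled by their side. These numbers tend to infinity uniformly, because $\omega_Q\ge c_\epsilon N^{\epsilon-1}$. Since $L\le\kappa u^2/t^2$, the cubes cost at most $(1+O(\epsilon))\kappa Z_k\Omega^{1+\beta}N^{-\beta}$ together.

Add the $\sqrt\epsilon N$-net of the remaining slab. The integral of $\phi_{\sqrt\epsilon N}$ over this slab tends to $2\epsilon$. So the slab costs $O(\epsilon^{1-1/k})R(N)=O(\sqrt\epsilon)R(N)$. We have used $(1+O(\sqrt\epsilon))N$ prototypes in total, and $\epsilon\to0$ gives the upper bound.

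For the lower bound, take a configuration with at most $N$ prototypes and cost at most $2V(N)$. Let $Q^0$ be the box that has the same projection onto the border as $Q$ and satisfies $|x_k|\le\rho$. Call $Q$ *good* if $u\le\rho$ at some point of $Q^0$ on the side opposite to $Q$. On a good cube, $v\le(1+O(\epsilon))t$.

If $Q$ is not good, Lemma 2(i) for mirror images shows that $Q^0$ costs at least $c\rho^{k+\alpha}$. One layer has $\rho^{1-k}$ such boxes with disjoint interiors, each belonging to $2l$ cubes. The fraction of cubes in the layer that are not good is therefore at most

$$CV(N)\rho^{-1-\alpha}=O_\epsilon\big(N^{-2\epsilon/k}(\ln N)^{1+2/k}\big)=o(1).$$

Weights within a layer differ by at most a factor two, so the good cubes have total weight $(1-o(1))\Omega$.

On a good cube, $L\ge(1-O(\epsilon))\kappa\min(u^2,\rho^2)/t^2$. Let $N_Q$ count the prototypes in its interior. By (9) and Hölder's inequality, the total cost is at least

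$$(1-O(\epsilon))\kappa Z_k\sum_{Q\text{ good}}\frac{\omega_Q^{1+\beta}}{(N_Q+N_\epsilon)^{\beta}}\ \ge\ (1-O(\epsilon))\kappa Z_k\frac{((1-o(1))\Omega)^{1+\beta}}{(N+O_\epsilon(N^{1-\epsilon}))^{\beta}}.$$

Let $N\to\infty$ and then $\epsilon\to0$. ∎

**A fixed metric.** We return to the given data and to all three regimes. Write $M,J,\delta$ for the objects belonging to the Euclidean metric. Let $\psi$ be the density of $M$ with respect to the *reference measure*, which is Lebesgue measure in the bulk regime and $\sigma$ otherwise. Thus $\psi^{1+\beta}$ equals $|g|/\delta^2$ or $a$, respectively.

The lower bound below uses the blow-up method of [5]. The variational view of the limiting point density is that of [3].

**Proposition 7.** *Assume (A2), (A3), and that $a$ does not vanish identically on $\Gamma$.*

*(i) There are plain configurations with at most $p$ prototypes and $\mathcal E\le(C_*J^{1+\beta}+o(1))R(p)$.*

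*(ii) Every sequence of configurations with at most $p$ prototypes, $p\to\infty$, satisfies $\liminf\mathcal E/R(p)\ge C_*J^{1+\beta}$. If $\mathcal E/R(p)$ converges to this value, then for every $\eta>0$ the measures $\pi_p$, which give mass $1/p$ to each prototype with offset at most $\eta$, converge weakly to $M/J$.*

*Proof.* In the border regimes we use the following charts. Let $s\in\Gamma$ with $a(s)>0$. Move $s$ to the origin and rotate so that, nearby, $\Gamma$ is the graph $x_k=\chi(x')$ with $\nabla\chi(0)=0$ and $A_+$ above it. On the ball $B=B(0,5\sqrt k)$ define

$$T(x)=(\rho x',\ \rho x_k+\chi(\rho x')).$$

We call $TK$ a *cell*. For small $\rho$, the map $T$ sends the two halves of $B$ into $A_\pm$, and its Jacobian is $\rho^k$. As $\rho\to0$, it multiplies all distances by $(1+o(1))\rho$. Moreover, $|g(Tx)|=(1+o(1))a(s)\rho^\alpha|x_k|^\alpha$ on $K$.

Let $W$ be a configuration in $TB$, and let $W'$ be its preimage with the offsets divided by $\rho^2$. By (2), uniformly in $W$,

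$$\int_{TK}|g|L_W=(1+o(1))\,a(s)\rho^{k+\alpha}\int_K|x_k|^\alpha L_{W'}.\tag{10}$$

We also have $a(s)\rho^{k+\alpha}=(1+o(1))M(TK)^{1+\beta}$.

*Proof of (i).* Fix $\epsilon>0$. We choose finitely many disjoint closed sets $K_j$ and put $X=\{g\ne0\}\setminus\bigcup_jK_j$.

- In the bulk regime, the $K_j$ are cubes in $\{g\ne0\}$ on which $|g|/\delta^2$ varies by a factor of at most $1+\epsilon$. We choose them so that $\int_Xa\,t^{-k\gamma}\le\epsilon^{1+\beta}$.
- In the border regimes, the $K_j$ are cells for which all the above errors are at most $\epsilon$. By Vitali's covering theorem, we can arrange that the part of $\Gamma$ outside their interiors has $a\,d\sigma$-measure at most $\epsilon^{1+\beta}$.

Put $N_j=\lfloor pM(K_j)/J\rfloor$ prototypes into $K_j$. In a cube these are optimal quantization points labelled by their side. In a cell they are the image of the configuration from Lemma 5. Add the $\epsilon p$-net of $X$. By Lemma 3 and, in the border regimes, (7), the cost on $X$ is $O(\epsilon)R(p)$ for large $p$.

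In the bulk regime all prototypes with label $\pm1$ lie in $S_\pm$, so $L\le\kappa u^2/\delta^2$ and Zador's theorem applies on each cube. In the border regimes, prototypes outside the chart of a cell are never closest to a point of that cell. The others pull back to a plain configuration, so (10) and Lemmas 5 and 6 apply. In both cases $K_j$ costs at most

$$(1+O(\epsilon))\,C_*M(K_j)^{1+\beta}R(N_j)=(1+O(\epsilon))\,C_*J^\beta M(K_j)R(p).$$

Sum over $j$. We have used $(1+O(\epsilon))p$ prototypes, so rescaling $p$ and letting $\epsilon\to0$ proves (i).

*Proof of (ii).* It suffices to consider a subsequence along which $\mathcal E/R(p)$ is bounded and the measures $|g|L\,dx/R(p)$ and $\pi_p$ converge vaguely to measures $\mu$ and $\pi$. Then $\mathcal E/R(p)\to\mu(\mathbb R^k)$ and $\pi(\mathbb R^k)\le1$. Let $\mu'$ and $\pi'$ be the densities of their absolutely continuous parts with respect to the reference measure. We claim that

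$$\mu'\ge C_*\,\psi^{1+\beta}(\pi')^{-\beta}\qquad\text{almost everywhere on }\{\psi>0\}.\tag{11}$$

In the bulk regime, let $g(x)\ne0$ and let $Q$ be a closed cube with centre $x$ and small side $\rho\le\sqrt\eta$. By Lemma 2(ii), $v\le\delta(x)+\sqrt k\rho$ on $Q$ for large $p$. Apply (9) and let $p\to\infty$. This gives

$$\mu(Q)\ge(1-o(1))(1-2\epsilon)^{k+2}\kappa Z_k\,\psi(x)^{1+\beta}\rho^{k+2}\,\pi(Q)^{-\beta},$$

where $o(1)$ refers to $\rho\to0$. Divide by $\rho^k$, let $\rho\to0$, and then let $\epsilon\to0$. The differentiation theorem for measures yields (11).

In the border regimes, take a small cell $TK$ at a point $s$ with $a(s)>0$, and put $Q=T((1+\epsilon)K)$. Delete all prototypes that lie outside $Q$ or have offset above $\eta$. By Lemma 2(ii), for large $p$ both labels remain and $u$ is unchanged on $TK$. The distance $v$ can only grow, so the deletion does not increase the cost of the cell.

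At most $(\pi(Q)+o(1))p$ prototypes remain. Hence (10) and Lemma 6 give

$$\mu(TK)\ge(1-o(1))\,C_*\,a(s)\,\rho^{(k-1)(1+\beta)}\,\pi(Q)^{-\beta},$$

where $o(1)$ again refers to $\rho\to0$. The sets $TK$ and $Q$ lie in balls around $s$ of comparable $\sigma$-measure. So at $\sigma$-almost every $s$,

$$\mu(TK)/\rho^{k-1}\to\mu'(s),\qquad \pi(Q)/\rho^{k-1}\to(1+\epsilon)^{k-1}\pi'(s).$$

Letting $\epsilon\to0$ proves (11).

Finally, Hölder's inequality gives

$$\mu(\mathbb R^k)\ge C_*J^{1+\beta}\Big(\int_{\{\psi>0\}}\pi'\Big)^{-\beta}\ge C_*J^{1+\beta}.$$

Equality forces $\pi'=\psi/J$ on $\{\psi>0\}$. This exhausts the available mass, so $\pi=M/J$. Since the limit is a probability measure, the convergence is weak. ∎

**An adaptive metric.** We now combine these results.

*Proof of Theorem 1.* For $\lambda\in H$, the substitution $z_i=\sqrt{\lambda_i}\,x_i$ preserves volume and makes the metric Euclidean. Put $\vartheta=(\sum_i\nu_i^2/\lambda_i)^{1/2}$. The substitution multiplies surface measure by $\vartheta$. Since $\Gamma$ is $C^1$, the ratio of the old distance from $\Gamma$ to the new one extends continuously to $\Gamma$, with value $\vartheta$.

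The new data thus satisfy (A2) and (A3), with coefficient $a\vartheta^\alpha$ on the border. Their measure $M$ pulls back to (3) or (4), because $1+\alpha/(1+\beta)=k(1+\alpha)/(k+\alpha)$ in the border regimes. Hence Proposition 7 holds for every $\lambda\in H$, with $M_\lambda$ and $J(\lambda)$.

Comparing part (i) of the proposition with Lemma 4 gives $J(\lambda)^{1+\beta}\ge c\lambda_{\min}^{-k\beta/2}$. The continuous function $J$ therefore attains a positive minimum $J_*$. Setting the relevance terms of the noise to zero shows that $\limsup e_p/R(p)\le C_*J_*^{1+\beta}$.

Now consider any sequence of networks with excess cost $O(R(p))$. Lemma 4 applies to $W(\xi)$ for every $\xi$. It shows that $\lambda_1,\dots,\lambda_k$ are eventually positive. It also shows that they stay in a compact subset of $H$ once the whole relevance vector is rescaled to make their product one. We keep this scaling and pass to a subsequence on which they converge to some $\lambda\in H$.

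Let $c_p(\xi)$ be the cost of $W(\xi)$ divided by $R(p)$. By (2), replacing the first $k$ relevance terms by their limits changes $c_p(\xi)$ by a factor $1+o(1)$, uniformly in $\xi$. Proposition 7(ii) therefore yields

$$\inf_\xi c_p(\xi)\ge C_*J(\lambda)^{1+\beta}-o(1).\tag{12}$$

Together with (1), this proves the formula for $e_p$ and assertion (b).

For an asymptotically optimal sequence, $E_\xi c_p(\xi)\to C_*J_*^{1+\beta}$. By (12), $c_p$ converges to this constant in $L^1$, and hence almost surely along a further subsequence. Fix a $\xi$ at which it converges. By Proposition 7(ii), for every $\eta>0$ all but $o(p)$ prototypes have offset at most $\eta$, and their empirical distribution tends to $M_\lambda/J_*$.

For $j>k$, assumption (A1) provides two such points $\xi,\xi'$ with $\xi_j\ne\xi_j'$. For large $p$ some prototype has offset at most $\eta$ at both, so $\lambda_j(\xi_j-\xi_j')^2\le4\eta$. Hence $\lambda_j\to0$, and this remains true after normalizing the sum to one. Every subsequence has a further subsequence of this kind, which proves (a) and (c).

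For (d), write $\lambda_i=e^{-z_i}$. Apart from the factor involving $a$, the integrand of $J$ is $e^{\Phi(z)}$, where $\Phi$ is a positive multiple of $\ln\sum_i\nu_i^2e^{z_i}$. Along a direction $\zeta$, its second derivative is $e^\Phi(\Phi''+\Phi'^2)$. Up to positive factors, $\Phi'$ and $\Phi''$ are the mean and variance of the $\zeta_i$ under weights proportional to $\nu_i^2e^{z_i}$.

The second derivative is therefore positive unless $\zeta_i=0$ whenever $\nu_i\ne0$. By (A4) and continuity, $J$ is strictly convex in $z$. Its minimizer on $\{\sum_iz_i=0\}$ is thus the unique point at which all partial derivatives agree, and this is condition (5). For constant $\nu$, condition (5) says that $\nu_i^2/\lambda_i$ does not depend on $i$. ∎

**Finite training sets.** The limit laws also describe minimizers of the training cost.

**Corollary 8.** *Assume (A1)–(A4). Let $p=p(m)\to\infty$ with $p^{1+4/k}\ln p=o(m)$. Suppose a network with $p$ prototypes minimizes the average GRLVQ cost on $m$ independent examples up to $o(R(p))$. Then its excess cost divided by $e_p$ tends to one in probability. In particular, in the border regimes its relevance terms and prototype distribution converge in probability to the limits in Theorem 1.*

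*Proof.* Encode each label by the sign of a real parameter. The condition that the quotient in the cost exceeds a given threshold is a Boolean combination of $O(p^2)$ polynomial inequalities of degree at most four, with $O(pn)$ parameters.

A class defined by $s$ inequalities of degree $D$ in $d$ parameters has VC dimension at most $2d\log_2(8eDs)$ [6]. So the loss class has pseudo-dimension $O(pn\ln p)$. A class of $[0,1]$-valued functions with pseudo-dimension $d'$ has expected uniform deviation $O(\sqrt{d'/m})$ [17, Theorems 2.6.7 and 2.14.1]. Here this is $o(p^{-2/k})$, and hence $o(R(p))$. This proves the first claim. For the second, apply Theorem 1 along almost surely convergent subsequences. ∎

## 4. Discussion

Theorem 1 qualifies the contrast drawn in [10] between prototypes and support vectors. When classes touch and labels are deterministic, the unmodified GRLVQ cost sends all but a vanishing fraction of the prototypes to the border. The remaining ones still become dense in the data, by Lemma 2(ii), but they are invisible in the limit distribution.

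The cause is the denominator of the cost. It weights the quantization error by $|g|/\delta_\lambda^2$, and condensation starts exactly when the $k/(k+2)$th power of this weight ceases to be integrable. For smoothly overlapping classes ($\alpha=1$) there is no condensation in any dimension. Even then, the prototype density grows like $t^{-k/(k+2)}$ at border points with $a>0$, where Kohonen's heuristic for basic LVQ predicts a vanishing density.

The theorem also quantifies the benefit of relevance learning. The rate of GRLVQ depends on the number $k$ of informative dimensions only. If the noise has a continuous, compactly supported density, Proposition 7 applies in the full space $\mathbb R^n$. It shows that Euclidean GLVQ attains only the slower rate with $n$ in place of $k$.

In the border regimes, the learned relevance terms have a geometric meaning. Condition (5) says that, in the learned metric and on average over the prototypes, the normal of the border has the same squared component along every axis. For $\alpha=0$ and $a$ constant on $\Gamma$, GRLVQ selects the volume-preserving rescaling of the axes that minimizes the area of the border. This is the diagonal version of Petty's minimal surface area position of a convex body, and (5) is the counterpart of his isotropy condition [15]. For such data with an axis-parallel ellipsoid as border, the limit metric turns the ellipsoid into a sphere.

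The results concern near-global minimizers as $p\to\infty$ in fixed dimension, and they do not show that gradient descent finds such networks. We have not computed $C_*$ in the condensed regime, although the limit distribution and the relevance terms do not depend on its value. Nor do we claim that $J$ has a unique minimizer in the bulk regime. Borders with corners, more than two classes, and noise that depends on the informative dimensions are not covered.
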